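# Towards Orthogonality on Every Token: Coherence, Topology, and the Radon–Hurwitz Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for Top-$k$ routing in Mixture-of-Experts (MoE) layers require expert outputs of small mutual coherence. These guarantees concern one frozen input, whereas a layer must serve all inputs with the same continuous experts. We determine how incoherent $E$ experts can be on every token of the unit sphere in $\mathbb R^d$. Our assumption is that at least one expert never gives $x$ and $-x$ the same output direction, as holds for an identity expert. Let $\rho(d)\le 2\log_2d+2$ be the Radon–Hurwitz number. For $\rho(d)<E\le d/2+2$, we prove that the optimal worst-case coherence is exactly $1/\rho(d)$ and the optimal worst-case orthogonality penalty is exactly $1+1/\rho(d)$. We then identify a *Coherence Plateau*: the optimal coherence stays at $1/\rho(d)$ for up to $\exp(cd/\rho(d)^2)$ experts. This range is optimal up to a factor $\log\rho(d)$ in the exponent. Along the plateau, correlation routing can recover every signed equal-weight combination of $k$ experts on every token if and only if $2k\le\rho(d)$.

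## 1 Introduction

An MoE layer evaluates only $k$ of its $E$ experts on each token (Shazeer et al., 2017). The budget is wasted when the selected experts produce similar features, so recent methods push expert outputs towards orthogonality (Feng et al., 2025; Guo et al., 2025; Qiao & Mahdavi, 2026). Orthogonality of the weights does not suffice for this purpose (Kim, 2026). Su and Liu (2026) justify the practice through sparse approximation (Tropp, 2004). They show that ranking experts by correlation is optimal for orthonormal outputs, and that it recovers equal-weight targets when the coherence is below $1/(2k-1)$. They conclude by calling for representations that are routable by design.

Their analysis fixes the input and treats the expert outputs as a constant dictionary. In a layer, that dictionary moves continuously with the token. Two questions follow:

***How close to orthogonal can the outputs of a layer be on all tokens simultaneously?***

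***For which budgets $k$ can correlation routing succeed on all tokens?***

Classical results give partial answers. The theorems of Radon (1922), Hurwitz (1923) and Adams (1962) settle exact orthogonality: a layer containing the identity can have at most $\rho=\rho(d)$ everywhere independent experts, and these can be orthonormal. The standard relation between coherence and linear dependence (Donoho & Elad, 2003) then forces coherence at least $1/\rho$ when $E>\rho$.

The available construction takes linear combinations of Hurwitz–Radon matrices. Chao et al. (2017) use this device to pack almost anticommuting matrices, and Slofstra (2011) studies the stability of the underlying relations. It behaves like a fixed dictionary in $\mathbb R^\rho$. Its coherence is therefore at least of order $1/\sqrt\rho$ for $E\ge2\rho$ (Welch, 1974), and at any fixed coherence below one it accommodates only $d^{O(1)}$ experts. Related work treats nearly orthogonal vectors at a single point (Bukh & Cox, 2020) and the existence of Parseval frames on vector bundles (Freeman et al., 2014; Ballas et al., 2023). We know of no earlier determination of the optimal coherence of a moving dictionary.

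We close this gap. From a topological perspective (Section 3), we extend the lower bound to any layer in which one expert distinguishes $x$ from $-x$. This step is a short deduction from Adams' theorem. From a geometric perspective (Section 4), we construct nonlinear experts that match the bound, for both the coherence and the orthogonality penalty.

Our main result (Section 5) is that the answer remains **exactly** $1/\rho$ for **exponentially many** experts:
$$
\frac1{\rho(d)}\le\mu^*(d,E)\le\max\left\{\frac1{\rho(d)},\;C_0\sqrt{\frac{\log E}{d}}\right\}\qquad\text{for every }E>\rho(d).
$$
Here $\mu^*$ is the optimal worst-case coherence and $C_0$ is an absolute constant. The second term in the maximum is the order of the coherence of a random constant dictionary. Section 6 turns these results into an exact threshold for routing.

## 2 Preliminaries

This section defines layers, the quantities to be optimized, and the Radon–Hurwitz number.

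### 2.1 Expert Layers

Let $d,E\ge2$. Tokens range over the unit sphere $\mathbb S^{d-1}$, which models root-mean-square normalization. A *layer* consists of continuous experts $e_1,\dots,e_E:\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}$, with directions $v_i=e_i/\|e_i\|$. Following Su and Liu (2026), its coherence and full orthogonality penalty at $x$ are
$$
\mu(x):=\max_{i\ne j}|\langle v_i(x),v_j(x)\rangle|,\qquad
\mathcal L_o(x):=\sum_{i\ne j}\langle v_i(x),v_j(x)\rangle^2,
$$
where the sum runs over ordered pairs.

### 2.2 Sign-Aware Layers

Constant experts can be orthonormal whenever $E\le d$, so the question needs an assumption that some expert responds to its input.

**Definition 2.1 (Sign-Aware Layer).** A layer is *sign-aware* if some expert $i$ satisfies $v_i(x)\ne v_i(-x)$ for all $x$.

One expert of any of the following kinds suffices:

- a *copy expert* $e_i(x)=x$, as used in MoE++ (Jin et al., 2025);
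- a residual expert $x+f(x)$ with $\|f(x)\|<1$;
- an odd expert, such as an invertible linear map;
- an expert whose direction map is injective.

The other experts are unrestricted. Taking infima over sign-aware layers, define
$$
\mu^*(d,E):=\inf\max_x\mu(x),\qquad \mathcal L^*(d,E):=\inf\max_x\mathcal L_o(x).
$$

### 2.3 The Radon–Hurwitz Number

Write $d=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, and set $\rho=\rho(d):=8a+2^b$. We use two classical theorems.

**Hurwitz–Radon.** There are real $d\times d$ matrices $J_1=I,J_2,\dots,J_\rho$ with $J_l^\top J_{l'}+J_{l'}^\top J_l=2\delta_{ll'}I$. Hence
$$
\mathbf J(x):=[J_1x,\dots,J_\rho x]
$$
has orthonormal columns for every unit vector $x$.

**Adams.** The sphere $\mathbb S^{d-1}$ does not carry $\rho$ continuous tangent vector fields that are linearly independent at every point.

The first theorem gives $\mu^*=\mathcal L^*=0$ for $E\le\rho$. From now on, $E>\rho$.

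## 3 A Topological Perspective

We first show that one sign-aware expert constrains the entire layer.

**Theorem 3.1 (Forced Dependence).** *In every sign-aware layer with $E>\rho$, there is a token $x$ at which some $\rho+1$ expert outputs are linearly dependent. At that token,*
$$
\mu(x)\ge\frac1\rho,\qquad \mathcal L_o(x)\ge1+\frac1\rho.
$$

The theorem holds regardless of the width, depth or training of the experts. In particular, if a layer with $E>\rho$ has coherence below $1/\rho$ everywhere, then each of its experts sends some antipodal pair of tokens to a single direction.

*Proof.* See Appendix A. ∎

## 4 A Geometric Perspective

We now show that both bounds of Theorem 3.1 are sharp. The argument applies to any vector bundle, so we state it in that generality. Coherence and penalty of unit sections are defined fibrewise.

### 4.1 Coherence as Reciprocal Span

**Theorem 4.1 (Optimal Coherence of Sections).** *Let $\xi$ be a smooth Euclidean vector bundle of rank $d$ over a closed smooth manifold of dimension $p$. Let $s\ge1$ be its largest number of everywhere independent sections. Suppose that $E>s$ and $2(d-E+2)>p$. Over all families of $E$ continuous unit sections,*
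$$
\inf\max_x\mu(x)=\frac1s,\qquad \inf\max_x\mathcal L_o(x)=1+\frac1s.
$$
*One sequence of families approaches both values. Given smooth orthonormal sections $b_1,\dots,b_s$, these families can be chosen with first section $b_1$.*

The construction allows at most one linear relation at each point and forces it to involve at least $s+1$ sections. It then rescales the sections so that no coefficient dominates the relation, and whitens all other directions.

*Proof.* See Appendix B. ∎

For the tangent bundle, this gives a quantitative form of Adams' theorem. If $d$ is even and $\rho\le E\le d/2+1$, the optimal worst-case coherence of $E$ unit tangent fields on $\mathbb S^{d-1}$ is $1/(\rho-1)$.

### 4.2 From Bundles to MoE Layers

**Corollary 4.2 (Exact Coherence and Penalty).** *If $\rho<E\le d/2+2$, then*
$$
\mu^*(d,E)=\frac1\rho,\qquad \mathcal L^*(d,E)=1+\frac1\rho.
$$
*Both values are approached by layers of odd experts that include a copy expert.*

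*Proof.* Odd maps $\mathbb S^{d-1}\to\mathbb R^d$ are the sections of the bundle $(\mathbb S^{d-1}\times\mathbb R^d)/\{\pm1\}$ over $\mathbb{RP}^{d-1}$. This bundle has the orthonormal sections $b_l(x)=J_lx$, and Theorem 3.1 excludes $\rho+1$ independent ones. Apply Theorem 4.1 with $s=\rho$ and $p=d-1$. Theorem 3.1 supplies the lower bounds for all other sign-aware layers. ∎

In summary, both optimal values jump when the number of experts passes $\rho$. Adding further experts, up to half the hidden dimension, changes neither.

## 5 The Coherence Plateau: From Few to Exponentially Many Experts

When $E$ is much larger than $d$, the outputs satisfy many linear relations at every token, and the construction of Section 4 no longer applies. This section replaces it with a pointwise preconditioning problem.

### 5.1 Gluing Preconditioners

For nonzero vectors $w_1,\dots,w_n$, define the *preconditioned coherence*
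$$
\tilde\mu(w_1,\dots,w_n):=\inf_{M\succ0}\ \max_{i\ne j}\frac{|w_i^\top Mw_j|}{\sqrt{(w_i^\top Mw_i)(w_j^\top Mw_j)}},
$$
with value zero if $n<2$. It is unchanged by rescaling individual vectors. Lowering coherence by a linear map is a familiar idea in compressed sensing (Elad, 2007). We use the fact that the matrices $M$ achieving a given bound form a convex cone.

**Lemma 5.1 (From Pointwise to Continuous).** *Let $w_1,\dots,w_E:\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}$ be continuous, with $w_1(x)=x$. Suppose that $\tilde\mu(w_1(x),\dots,w_E(x))<\beta$ for every $x$. Then some layer with a copy expert has $\mu(x)\le\beta$ for every $x$.*

*Proof.* See Appendix C. ∎

### 5.2 Repairing a Projected Dictionary

Our experts will come from projecting a fixed incoherent dictionary along a moving subspace. The projection can make some vectors almost parallel. The next lemma repairs this damage, with no dependence on how small the resulting singular values are.

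Write $\Pi_F$ for the orthogonal projection onto a subspace $F$, and $\Pi_F^\perp:=I-\Pi_F$. For vectors $\phi_j$ and an index set $T$, write $\Pi_T$ for the projection onto $\operatorname{span}\{\phi_j:j\in T\}$.

**Lemma 5.2 (Sparse Repair).** *Let $m\ge8$ be an integer. Let $\phi_1,\dots,\phi_n$ be unit vectors of coherence at most $1/(4m)$ in a Euclidean space. Let $F$ be a subspace and put $w_j:=\Pi_F^\perp\phi_j$. Suppose that, whenever $|T|\le m$, the vectors $(w_j)_{j\in T}$ are independent and $\operatorname{tr}(\Pi_T\Pi_F)\le2$. Then*
$$
\tilde\mu(w_1,\dots,w_n)\le\frac{11}{2m-9}.
$$

The proof minimizes a log-determinant potential, in the spirit of the scalings of Barthe (1998) and Forster (2002). We impose a sparsity constraint on the weights and show that it is slack at the minimum.

*Proof.* See Appendix D. ∎

### 5.3 The Plateau

**Theorem 5.3 (Coherence Plateau).** *There is an absolute constant $C_0$ such that, for all $d\ge2$ and $E>\rho$,*
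$$
\frac1\rho\le\mu^*(d,E)\le\max\left\{\frac1\rho,\;C_0\sqrt{\frac{\log E}{d}}\right\}.
$$
*The upper bound holds already for layers with a copy expert. In particular,*
$$
\mu^*(d,E)=\frac1\rho\qquad\text{whenever}\qquad \rho<E\le\exp\!\left(\frac{d}{C_0^2\rho^2}\right).
$$

*Proof.* See Appendix E. ∎

The plateau cannot be much longer. Alon (2009) showed that $E$ unit vectors in $\mathbb R^d$ of coherence at most $\epsilon$, where $E^{-1/2}\le\epsilon<1/4$, satisfy $\log E=O(d\epsilon^2\log(1/\epsilon))$. For $\rho\ge8$, apply this at a single token with $\epsilon=3/(2\rho)$. It shows that $\mu^*=1/\rho$ requires $\log E=O(d\rho^{-2}\log\rho)$.

## 6 The Routing Threshold: From Coherence to Recovery

Small coherence is only a sufficient condition for routing, so Theorem 3.1 might leave room for successful layers of larger coherence. This section determines the exact threshold.

### 6.1 Routability on Every Token

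**Definition 6.1 (Routable Layer).** Let $1\le k<E$ and $R\ge1$. A layer is *$(k,R)$-routable* if, for every token $x$ and every target $y=\sum_{l\in S}\alpha_lv_l(x)$ with $|S|=k$ and $1\le|\alpha_l|\le R$,
$$
\operatorname{sgn}(\alpha_i)\langle v_i(x),y\rangle>|\langle v_j(x),y\rangle|\qquad(i\in S,\ j\notin S).
$$

Thus Top-$k$ selection by absolute correlation recovers the support without ties, and the correlations have the correct signs. The parameter $R$ bounds the ratio $\alpha_{\max}/\alpha_{\min}$ of Su and Liu (2026).

**Theorem 6.2 (Exact Routing Threshold).** *Let $E>\rho$ and $\kappa:=1+2(k-1)R$.*

1. *If $\kappa\ge\rho$, no sign-aware layer is $(k,R)$-routable.*
2. *If $\kappa<\rho$, and either $E\le d/2+2$ or $E<\exp(d/(C_0\kappa)^2)$, then some layer with a copy expert is $(k,R)$-routable.*

For $R=1$, the threshold is $2k\le\rho$. Along the plateau, the condition $\mu<1/(2k-1)$ can therefore be met on every token exactly when a sign-aware $(k,1)$-routable layer exists.

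*Proof.* See Appendix F. ∎

The inequalities in Definition 6.1 are strict and range over a compact set, so they survive uniform approximation. The non-copy experts in part 2 can thus be taken to be one-hidden-layer networks with biases and any continuous non-polynomial activation (Leshno et al., 1993).

### 6.2 A Worked Configuration

The model examined by Su and Liu has $d=1024$, $E=32$ and $k=8$, so $\rho=20$. For sign-aware layers of these dimensions, we obtain the following values.

| Quantity | Value |
|---|---|
| Coherence required by their Theorem 5.3, for equal weights and exact scores | $<1/15$ |
| Coherence of any Hurwitz–Radon combinations, by the Welch bound | $\ge\sqrt{12/620}>0.139$ |
| Optimal worst-case coherence | $1/20$ |
| Penalty required by their Corollary 6.2, in the same setting | $<2/225$ |
| Optimal worst-case penalty | $21/20$ |
| Coefficient ratios for which a routable layer exists | $R<19/14$ |

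Their coherence condition can hold on every token, although the classical construction cannot achieve it. Their penalty condition cannot hold on every token. The latter conclusion applies whenever $E>\rho$ and $k\ge2$, because the condition then requires $\mathcal L_o<2/9$.

## 7 Conclusion and Discussion

### 7.1 Conclusion

For sign-aware layers, the optimal worst-case coherence is zero up to $\rho(d)$ experts. It then equals $1/\rho(d)$ until the number of experts is exponential in $d/\rho(d)^2$. The same number gives the exact limit on the budget and coefficient ratio that correlation routing can handle on all tokens.

### 7.2 Discussion

First, the limit depends on the power of two dividing the hidden dimension. Passing from $d=1024$ to $d=7168$ leaves the plateau at $1/20$, while $d=1026$ raises it to $1/2$.

Second, coherence and the summed penalty behave differently as design targets. Along powers of two, the optimal coherence tends to zero, but the optimal worst-case penalty always exceeds one. A large penalty on some tokens is therefore compatible with correct routing on all of them.

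## Limitations and Future Work

The results concern the worst token on the whole sphere. For $E\le d$, a layer with a copy expert can be orthonormal outside an arbitrarily small cap, because the complement of a cap is contractible. We therefore claim no lower bound on the average penalty over data. We also do not claim that a given trained model is sign-aware, and we report no experiments.

The optimal values are infima, and we do not bound the width or Lipschitz constants needed to approach them. The constant $C_0$ is large, so Corollary 4.2 is the relevant statement at current model sizes. The exact value of $\mathcal L^*$ for $E>d/2+2$ is not determined here.

## A Proof of Theorem 3.1

**Dependence implies the bounds.** Suppose that $s+1$ unit vectors are dependent. Their Gram matrix $G$ has trace $s+1$ and rank at most $s$. Cauchy–Schwarz on its eigenvalues gives $\operatorname{tr}G^2\ge(s+1)^2/s$. There are $s(s+1)$ off-diagonal entries, so
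$$
\sum_{i\ne j}G_{ij}^2\ge1+\frac1s,\qquad \max_{i\ne j}|G_{ij}|\ge\frac1s.\tag{1}
$$

It remains to find a dependence among $\rho+1$ experts. This is automatic for $d\in\{2,4,8\}$, where $\rho=d$. For all other $d\ge2$, we have $\rho+1<d$.

**A sign-aware expert has odd degree.** Relabel so that $v_1(x)\ne v_1(-x)$ for all $x$. Both vectors have unit length, so $v_1(x)-tv_1(-x)\ne0$ for $t\in[0,1]$. Normalizing gives a homotopy from $v_1$ to an odd self-map of the sphere. Such maps have odd degree by Borsuk's theorem (Hatcher, 2002, Proposition 2B.6).

Suppose that $v_1,\dots,v_{\rho+1}$ are independent everywhere. Let $\mathcal V$ be the connected Stiefel manifold of orthonormal $(\rho+1)$-frames in $\mathbb R^d$. Let $\pi:\mathcal V\to\mathbb S^{d-1}$ be the fibration taking the first column. Gram–Schmidt gives a continuous map $f:\mathbb S^{d-1}\to\mathcal V$ with $\pi\circ f=v_1$.

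**Odd $d$.** With $f_2$ the second column of $f$, the path $(\cos t)v_1+(\sin t)f_2$ is a homotopy from $v_1$ to $-v_1$. The antipodal map has degree $-1$, so $\deg v_1=0$. This is a contradiction.

**Even $d$.** The degrees of the maps $\pi\circ g$, for $g:\mathbb S^{d-1}\to\mathcal V$, form the image of $\pi_{d-1}(\mathcal V)$ in $\pi_{d-1}(\mathbb S^{d-1})=\mathbb Z$. This subgroup contains the odd number $\deg v_1$.

It also contains $2$. Take $g(x)$ to be the first $\rho+1$ columns of $I-2xx^\top$. With $a$ the first coordinate vector, the first column is
$$
h(x)=a-2\langle a,x\rangle x.
$$
The preimage of $-a$ is $\{a,-a\}$, and the differential at $a$ is multiplication by $-2$ on $a^\perp$. Since $h$ is even and the antipodal map preserves orientation, the two local degrees agree. Thus $\deg h=\pm2$.

The subgroup therefore contains $1$, so some $\pi\circ g$ is homotopic to the identity. Homotopy lifting gives a section of $\pi$. Its last $\rho$ columns are independent tangent fields, contradicting Adams' theorem. ∎

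## B Proof of Theorem 4.1

Any $s+1$ sections are dependent somewhere, so (1) gives both lower bounds. For the upper bounds, fix smooth orthonormal sections $\mathbf b=[b_1,\dots,b_s]$. These exist by smoothing and Gram–Schmidt.

**Step 1: at most one relation.** Let $\mathbf C\in\mathbb R^{s\times E}$ have the Vandermonde columns
$$
c_j:=(1,\ j-1,\ \dots,\ (j-1)^{s-1})^\top.\tag{2}
$$
Any $s$ columns are independent. Hence $K:=\ker\mathbf C$ has dimension $E-s$, and each of its nonzero vectors has at least $s+1$ nonzero entries.

Let $\xi'$ be the orthogonal complement of $b_1,\dots,b_s$. Choose smooth sections $\mathbf n=[n_1,\dots,n_q]$ that span every fibre of $\xi'$. For $A\in\mathbb R^{q\times E}$, put
$$
W(x):=\mathbf b(x)\mathbf C+\mathbf n(x)A.
$$
The kernel of $W(x)$ is the kernel of $\mathbf n(x)A|_K:K\to\xi'_x$.

The map $(x,A)\mapsto\mathbf n(x)A|_K$ is a surjective bundle map onto $\operatorname{Hom}(K,\xi')$, hence a submersion. In the target, the maps of nullity $r$ form a submanifold of codimension $r(d-E+r)$, or the empty set. For $r\ge2$, this codimension exceeds $p$. The preimage then has dimension less than $qE$, so its projection to the space of matrices $A$ has measure zero.

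Fix $A$ outside these finitely many null sets. Then $\dim\ker W(x)\le1$ for every $x$.

**Step 2: flattening the relation.** Let $\Sigma$ be the closed set where $W(x)$ has a nonzero kernel, spanned by a unit vector $z(x)\in K$. The rank is constant on $\Sigma$, so each $|z_i(x)|$ is continuous there. Let $\tau(x)>0$ be the $(s+1)$-th largest of these numbers, and define
$$
D_i(x):=\max\{1,\ |z_i(x)|/\tau(x)\}\qquad(x\in\Sigma).
$$
By Tietze's theorem, extend each $D_i$ to a continuous function with values in $[1,\infty)$. Replace $W$ by $W\operatorname{diag}(D_1,\dots,D_E)$.

The new kernel is spanned by $(z_i/D_i)_i$, which attains its largest absolute value at least $s+1$ times. Consequently, at every point, the projection $N_\infty(x)$ onto $\ker W(x)$ satisfies
$$
(N_\infty)_{ii}\le\frac1{s+1},\qquad\operatorname{tr}N_\infty\le1.\tag{3}
$$

**Step 3: whitening.** For $t>0$, define the continuous families
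$$
N_t:=(I+t^2W^\top W)^{-1},\qquad V_t:=tWN_t^{1/2}=t(I+t^2WW^\top)^{-1/2}W.
$$
Then $V_t^\top V_t=I-N_t$, and $N_t(x)$ decreases to $N_\infty(x)$ as $t\to\infty$.

Fix $0<\epsilon<1/2$ and put $\theta:=1/(s+1)+\epsilon$. Consider the set of $x$ where some $(N_t)_{ii}\ge\theta$ or $\operatorname{tr}N_t\ge1+\epsilon$. These sets are compact and decrease with $t$. By (3), their intersection is empty, so one of them is empty. Fix such a $t$ and write $N=N_t$.

The columns of $V_t$ are nonzero. Since $N\succeq0$, their directions satisfy
$$
\langle v_i,v_j\rangle^2\le\frac{N_{ii}N_{jj}}{(1-N_{ii})(1-N_{jj})}\qquad(i\ne j).
$$
It follows that $\mu(x)\le\theta/(1-\theta)$ and
$$
\mathcal L_o(x)\le\frac1{1-\theta}\sum_iN_{ii}\,\frac{\operatorname{tr}N-N_{ii}}{1-N_{ii}}
\le\frac{1+\epsilon}{1-\theta}\left(1+\frac{\epsilon}{1-\theta}\right).
$$
As $\epsilon\to0$, these bounds tend to $1/s$ and $1+1/s$.

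**Step 4: fixing the first section.** The first column $w_1$ of $W$ has positive inner product with $b_1$, by (2). It also has positive inner product with $v_1$, which is its image under a positive definite map. Thus $u:=v_1+b_1$ never vanishes. The continuous fibrewise isometry
$$
Q:=2uu^\top/\|u\|^2-I\tag{4}
$$
sends $v_1$ to $b_1$. Applying it to all sections preserves their inner products. ∎

## C Proof of Lemma 5.1

At each token, some $M\succ0$ makes all normalized inner products smaller than $\beta$ in absolute value. The same $M$ works on a neighbourhood of that token. Choose a finite cover by such neighbourhoods, with matrices $M_a$ and a subordinate partition of unity $\chi_a$.

Put $M(x):=\sum_a\chi_a(x)M_a$. By Cauchy–Schwarz, for $i\ne j$,
$$
|w_i^\top Mw_j|\le\beta\sum_a\chi_a\sqrt{(w_i^\top M_aw_i)(w_j^\top M_aw_j)}
\le\beta\sqrt{(w_i^\top Mw_i)(w_j^\top Mw_j)}.
$$
The continuous experts $e_i(x):=M(x)^{1/2}w_i(x)$ therefore have coherence at most $\beta$. Moreover, $\langle e_1(x),x\rangle>0$. Normalize the experts and apply (4) with $u=v_1(x)+x$ to make the first one a copy expert. ∎

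## D Proof of Lemma 5.2

**Step 1: the potential.** Put $\theta:=9/(2m)$. On the closed set of $\lambda\in[0,\infty)^n$ with at most $m-1$ nonzero entries, consider
$$
\Psi(\lambda):=\log\det\Big(I+\sum_j\lambda_jw_jw_j^\top\Big)-(1-\theta)\sum_j\log(1+\lambda_j).
$$
Let $g\in(0,1]$ be a lower bound on the eigenvalues of the Gram matrices of all families $(w_j)_{j\in T}$ with $|T|\le m$. The determinant is at least $\prod_j(1+g\lambda_j)$, so
$$
\Psi(\lambda)\ge m\log g+\theta\sum_j\log(1+\lambda_j).
$$
Hence a minimizer $\lambda$ exists. Let $S$ be its support, and define
$$
M:=\Big(I+\sum_j\lambda_jw_jw_j^\top\Big)^{-1},\qquad
\gamma_{ij}:=\sqrt{(1+\lambda_i)(1+\lambda_j)}\;w_i^\top Mw_j.
$$
Differentiation gives
$$
(1+\lambda_j)\,\partial_j\Psi=\gamma_{jj}-(1-\theta).\tag{5}
$$
In particular, $\gamma_{jj}=1-\theta$ for $j\in S$.

**Step 2: comparison with the unprojected vectors.** Let $T\supseteq S$ with $|T|\le m$. Let $B$ and $G$ be the Gram matrices of $(\phi_j)_{j\in T}$ and $(w_j)_{j\in T}$. Then
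$$
0\prec G\preceq B,\qquad\operatorname{tr}(I-B^{-1}G)=\operatorname{tr}(\Pi_T\Pi_F)\le2.
$$
Put $\Lambda:=\operatorname{diag}(\lambda_j)_{j\in T}$ and $D:=(I+\Lambda)^{-1/2}$, and define
$$
\hat G:=D^{-1}(G^{-1}+\Lambda)^{-1}D^{-1},\qquad
\hat B:=D^{-1}(B^{-1}+\Lambda)^{-1}D^{-1}.
$$
The Woodbury identity gives $\hat G=(\gamma_{ij})_{i,j\in T}$. Since $G\preceq B$, the matrix $N:=\hat B-\hat G$ is positive semidefinite.

Write $|X|_\infty$ for the largest absolute entry of $X$. If $X$ has size at most $m$ and $|X|_\infty\le a<1/m$, the Neumann series gives
$$
|(I+X)^{-1}-I|_\infty\le\frac a{1-ma}.
$$
Thus $|B^{-1}-I|_\infty\le1/(3m)$. We have $\hat B^{-1}=I+D(B^{-1}-I)D$, and the entries of $D$ are at most one. A second application gives
$$
|\hat B-I|_\infty\le\frac1{2m},\qquad\hat B\preceq\tfrac32I.\tag{6}
$$

Next, $G^{-1}-B^{-1}\succeq0$ and $(G^{-1}+\Lambda)^{-1}\preceq G$. Therefore
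$$
\begin{aligned}
\operatorname{tr}(\hat B^{-1}N)
&=\operatorname{tr}\big[(\hat G^{-1}-\hat B^{-1})\hat G\big]\\
&=\operatorname{tr}\big[(G^{-1}-B^{-1})(G^{-1}+\Lambda)^{-1}\big]\\
&\le\operatorname{tr}\big[(G^{-1}-B^{-1})G\big]\le2.
\end{aligned}
$$
Together with (6), this yields $\operatorname{tr}N\le3$.

**Step 3: the sparsity constraint is slack.** Take $T=S$. For $j\in S$, (6) gives $N_{jj}\ge\theta-1/(2m)=4/m$. Hence
$$
|S|\le3m/4\le m-2.
$$
Any single coordinate of $\lambda$ can therefore be increased without leaving the feasible set. By (5), $\gamma_{jj}\ge1-\theta$ for every $j$.

**Step 4: the coherence.** For $i\ne j$, take $T=S\cup\{i,j\}$. Then $N_{ii},N_{jj}\le\theta+1/(2m)=5/m$. Since $N\succeq0$, also $|N_{ij}|\le5/m$. By (6),
$$
\frac{|\gamma_{ij}|}{\sqrt{\gamma_{ii}\gamma_{jj}}}\le\frac{1/(2m)+5/m}{1-\theta}=\frac{11}{2m-9}.
$$
The left side is the absolute normalized inner product of $w_i$ and $w_j$ under $M$. ∎

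## E Proof of Theorem 5.3

The lower bound is Theorem 3.1. Put
$$
\delta:=4\sqrt{(4\log E+9\rho)/d}.
$$
We first prove, using layers with a copy expert, that
$$
\mu^*(d,E)\le\max\{1/\rho,\ 88\delta\}.\tag{7}
$$
This is trivial if $\delta>1/88$. Otherwise, let $m:=\lfloor1/(8\delta)\rfloor\ge11$. Then
$$
m\delta\le\frac18,\qquad\frac{11}{2m-9}\le\frac{11}{1/(4\delta)-11}\le88\delta.
$$

**Step 1: a fixed code.** There are unit vectors $u_2,\dots,u_E\in\mathbb R^d$ with
$$
\|\mathbf J(u_i)^\top\mathbf J(u_j)\|_{\rm op}\le\delta/2\qquad(i\ne j).\tag{8}
$$
Choose them independently and uniformly. For unit $a,b\in\mathbb R^\rho$, the vectors $\mathbf J(u_i)a$ and $\mathbf J(u_j)b$ are independent and uniform, because $\sum_la_lJ_l$ and $\sum_lb_lJ_l$ are orthogonal matrices. Their inner product exceeds $\delta/4$ in absolute value with probability at most $2e^{-d\delta^2/32}$ (Ball, 1997, Lemma 2.2).

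The sphere $\mathbb S^{\rho-1}$ has a $1/4$-net of size at most $9^\rho$. An operator norm is at most twice the maximum of the bilinear form over pairs from this net (Vershynin, 2018, Chapter 4). Hence (8) fails with probability at most
$$
E^2\,81^\rho\,e^{-d\delta^2/32}=(81e^{-4.5})^\rho<1.
$$

Let $c_j\in\mathbb R^\rho$ be as in (2), with $s=\rho$. In $\mathbb R^d\oplus\mathbb R^\rho$, define the unit vectors
$$
\phi_1:=(0,c_1),\qquad\phi_j:=\frac{(u_j,\eta c_j)}{\|(u_j,\eta c_j)\|}\quad(j\ge2).
$$
By (8), $|\langle u_i,u_j\rangle|\le\delta/2$. Fix $\eta>0$ so small that the $\phi_j$ have coherence at most $\delta$.

**Step 2: a moving projection.** Let $F(x):=\operatorname{range}\mathbf J(x)\oplus0$. The map
$$
L_x(u,c):=(I-\mathbf J(x)\mathbf J(x)^\top)u+\mathbf J(x)c
$$
has kernel $F(x)$ and is an isometry from $F(x)^\perp$ onto $\mathbb R^d$. Put $w_j(x):=L_x\phi_j$. These maps are continuous, and $w_1(x)=x$.

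The vector $\mathbf J(x)^\top w_j(x)$ is a positive multiple of $c_j$. Thus any $\rho$ of the $w_j(x)$ are independent, and in particular none vanishes.

By Lemma 5.1, it suffices to show that $\tilde\mu(w_1(x),\dots,w_E(x))\le\max\{1/\rho,88\delta\}$ at each $x$. Fix $x$, write $F=F(x)$, and use $L_x$ to identify $w_j$ with $\Pi_F^\perp\phi_j$.

**Step 3: the trace bound.** Let $|T|\le2m$. By Gershgorin's theorem, the Gram matrix of $(\phi_j)_{j\in T}$ has eigenvalues at least $3/4$. These vectors are therefore independent, and $\Pi_T\preceq\frac43\sum_{j\in T}\phi_j\phi_j^\top$.

Since $J_l^\top=\pm J_l$, we have $\|\mathbf J(x)^\top u\|=\|\mathbf J(u)^\top x\|$. Also $\phi_1\perp F$. Hence
$$
\operatorname{tr}(\Pi_T\Pi_F)\le\frac43\sum_{j\in T\setminus\{1\}}\|\mathbf J(u_j)^\top x\|^2\le\frac43(1+m\delta)<2.\tag{9}
$$
For the middle inequality, the block Gram matrix of the $\mathbf J(u_j)$ has identity diagonal blocks and off-diagonal blocks bounded by (8). Its operator norm is thus at most $1+2m\cdot\delta/2$.

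**Step 4: tokens with no short relation.** Suppose that every family of at most $m$ of the $w_j$ is independent. Then (9) and Lemma 5.2 give $\tilde\mu\le88\delta$.

**Step 5: tokens with a short relation.** Otherwise, choose a minimal dependent set $Z$ with $|Z|\le m$. By Step 2, $|Z|\ge\rho+1$. We treat $Z$ and its complement separately.

*Inside $Z$.* Up to scale there is exactly one relation $\sum_{j\in Z}z_jw_j=0$, and all $z_j$ are nonzero. An invertible linear map therefore sends the $z_jw_j$ to the vertices of a regular simplex centred at the origin. This gives $M_0\succ0$ under which $(w_j)_{j\in Z}$ has coherence $1/(|Z|-1)\le1/\rho$.

*Outside $Z$.* Let $Y:=\operatorname{span}\{\phi_j:j\in Z\}$, so that $\dim(Y\cap F)=1$. For $j\notin Z$, define
$$
\phi_j':=\Pi_Y^\perp\phi_j,\qquad F':=\Pi_Y^\perp F,\qquad w_j':=\Pi_{F'}^\perp\phi_j'=\Pi_{Y+F}^\perp w_j.
$$
Here $Y+F=Y\oplus F'$ is an orthogonal sum, and $\dim F'=\dim F-1$. We check the hypotheses of Lemma 5.2 for the normalized $\phi'_j$ and the subspace $F'$.

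First, $\|\Pi_Y\phi_j\|^2\le m\delta^2/(1-m\delta)\le\delta/7$. The normalized $\phi_j'$ therefore have coherence at most
$$
\frac{\delta+\delta/7}{1-\delta/7}\le2\delta\le\frac1{4m}.
$$

Second, let $T$ be disjoint from $Z$, with $|T|\le m$. Put $H':=\operatorname{span}\{\phi_j':j\in T\}$ and $H:=Y\oplus H'=\operatorname{span}\{\phi_j:j\in T\cup Z\}$. Since $F'\perp Y$ and $Y\subseteq H$,
$$
\begin{aligned}
\operatorname{tr}(\Pi_{H'}\Pi_{F'})
&=\dim F'-\operatorname{tr}(\Pi_H^\perp\Pi_{Y+F})\\
&\le\dim F'-\operatorname{tr}(\Pi_H^\perp\Pi_F)\\
&=\operatorname{tr}(\Pi_H\Pi_F)-1<1,
\end{aligned}
$$
where the last step uses (9). In particular, $H'\cap F'=0$. The $(\phi'_j)_{j\in T}$ are independent, so the $(w_j')_{j\in T}$ are independent as well.

Lemma 5.2 now applies to the $w'_j$. Pull back the form constructed in its proof through $\Pi_{Y+F}^\perp$. This gives $M_1\succeq0$ that annihilates $w_j$ for $j\in Z$. Under $M_1$, the remaining $w_j$ have positive length and coherence at most $88\delta$.

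*Combining the forms.* Consider $M_0+tM_1\succ0$ as $t\to\infty$. Normalized inner products within $Z$ do not change. Those between $Z$ and its complement tend to zero, because the numerator is fixed and the denominator diverges. Those within the complement tend to their values under $M_1$. Hence $\tilde\mu\le\max\{1/\rho,88\delta\}$, which proves (7).

**Step 6: the constant.** If $9\rho\le4\log E$, then $88\delta\le352\sqrt{8\log E/d}$. Otherwise $88\delta\le352\sqrt{18\rho/d}$. Since $\rho\le2\log_2d+2$, the latter quantity is at most $1/\rho$ for all $d$ above an absolute constant $d_0$.

Take $C_0:=\max\{352\sqrt8,\sqrt{d_0/\log2}\}$. For $d\le d_0$, the claimed bound is at least one and holds trivially. ∎

## F Proof of Theorem 6.2

**Part 1.** Fix the token given by Theorem 3.1. Routability at this token is unaffected by relabelling the $v_l$ or changing their signs. We may therefore assume that
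$$
\sum_{l=1}^{\rho+1}z_lv_l=0,\qquad z_1\ge z_2\ge\dots\ge z_{\rho+1}\ge0,\qquad z_1>0.
$$
Put $h_l:=\langle v_1+v_2,v_l\rangle$ and $h:=h_1=h_2\ge0$. Pairing the relation with $v_1+v_2$ gives
$$
(z_1+z_2)h=-\sum_{l=3}^{\rho+1}z_lh_l\le\frac{z_1+z_2}2\sum_{l=3}^{\rho+1}|h_l|.
$$
Thus $\sum_{l=3}^{\rho+1}|h_l|\ge2h$.

Let $S'\subseteq\{3,\dots,E\}$ index the $k-1$ largest values of $|h_l|$. If $k\ge\rho$, their sum is at least $2h$. If $k<\rho$, it is at least $2h(k-1)/(\rho-1)$, which is at least $h/R$ because $\kappa\ge\rho$. In both cases, $R\sum_{l\in S'}|h_l|\ge h$.

Choose signs $\sigma_l\in\{\pm1\}$ with $\sigma_lh_l=|h_l|$, and take
$$
y:=v_1-R\sum_{l\in S'}\sigma_lv_l.
$$
Then $\langle v_1+v_2,y\rangle\le0$, so $\langle v_1,y\rangle\le|\langle v_2,y\rangle|$. Expert $1$ is in the support with a positive coefficient, and expert $2$ is outside it. The layer is therefore not $(k,R)$-routable.

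**Part 2.** Corollary 4.2 or Theorem 5.3 gives a layer with a copy expert and $\mu(x)<1/\kappa$ everywhere. For $i\in S$ and $j\notin S$, the usual thresholding estimate gives
$$
\operatorname{sgn}(\alpha_i)\langle v_i,y\rangle-|\langle v_j,y\rangle|
\ge(1-\mu)|\alpha_i|-2\mu\sum_{l\in S\setminus\{i\}}|\alpha_l|
\ge1-\kappa\mu>0.\qquad∎
$$

## G Notation Guide

All logarithms are natural unless a base is shown.

| Symbol | Meaning |
|---|---|
| $d,\ E,\ k$ | Hidden dimension, number of experts, routing budget |
| $e_i,\ v_i$ | Expert output and its direction |
| $\mu(x),\ \mathcal L_o(x)$ | Coherence and full orthogonality penalty at token $x$ |
| $\mu^*,\ \mathcal L^*$ | Infima of their worst-case values over sign-aware layers |
| $\rho,\ \mathbf J(x)$ | Radon–Hurwitz number and Hurwitz–Radon frame |
| $\tilde\mu$ | Infimum of the coherence over all inner products |
| $\Pi_F,\ \Pi_T$ | Projections onto $F$ and onto $\operatorname{span}\{\phi_j:j\in T\}$ |
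| $R,\ \kappa$ | Coefficient ratio and $1+2(k-1)R$ |
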